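\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\mn}[1]{\|#1\|_\mu}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Len}{Len}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{Warm Starts and Plateaus:\\ A Width-Uniform Stable Manifold Theorem for Deep $\mu$P Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

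\begin{document}
\maketitle

\begin{abstract}
Model upscaling copies a trained network into a wider one and adds noise. Its theory under the maximal update parametrization ($\mu$P) covers a fixed number of steps, and leaves open whether training can come to rest at a non-optimal point. The classical stable manifold theorem does not decide this, because the time to leave a saddle may diverge with the width $N$.

We prove a stable manifold theorem for deep nonlinear networks whose constants do not depend on $N$. Where there are order $N$ unstable directions, the initial conditions from which noiseless gradient flow barely moves for time $\tau$ have Gaussian measure at most $e^{-c\tau N}$. For activations with nonvanishing derivative and linearly independent inputs, we show that $\mu$P noise provides such directions as long as the loss is positive.

The result is a deep counterpart of the Chizat--Bach theorem. At any depth, from any warm start and with any positive noise level, an infinite-width run with finite path length and light-tailed backward signals converges to zero loss. Loss curves then converge, and hyperparameters transfer, uniformly over all training horizons. The two hypotheses on the run remain assumptions for nonlinear networks. For linear networks of every depth we remove them.
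\end{abstract}

\section{Introduction}

Large networks are often prepared with the help of small ones, which supply hyperparameters (Yang et al., 2022) or initial weights (Chen et al., 2016). Ma et al.\ (2026) combine the two uses. They duplicate the units of a trained model, add Gaussian noise at the $\mu$P scale, and show that any fixed number of subsequent steps has an infinite-width limit. Without noise, the wide model repeats the trajectory of the narrow one and shares its plateaus. The noise is meant to prevent this.

Whether it does is a long-time question, and the same question is open for deep $\mu$P networks trained from scratch. At each finite width, random initialization avoids strict saddles almost surely (Lee et al., 2016). Yet the escape could take time $\log N$. The infinite-width model would then converge to the saddle, and narrow proxies would predict a drop in loss that much wider models do not have at the same horizon. For one hidden layer, Chizat and Bach (2018) exclude this: if the infinite-width flow converges, its limit is optimal. Their argument follows individual neurons in a common potential. In a deep $\mu$P network the neurons also interact through large random matrices, and that description is lost.

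\begin{center}
\fbox{\parbox{0.92\textwidth}{We show that one draw of Gaussian noise at the $\mu$P scale is enough for a deep network to move away from saddles with order $N$ unstable directions, in a time independent of the width $N$.}}
\end{center}

The \textbf{first contribution} (Section~\ref{sec:saddle}) is a \emph{width-uniform stable manifold theorem}, Theorem~\ref{thm:sm}. The usual proofs need a Hessian that is continuous in spectral norm, and under $\mu$P this continuity is not uniform in the width. We instead follow how the flow carries information about the weights from fine scales to coarse ones.

The \textbf{second contribution} (Sections~\ref{sec:land} and~\ref{sec:global}) applies this theorem to training. All layers are trained, the labels are arbitrary, and there is no penalty and no noise after time zero. For runs whose signals keep their $\mu$P scale, we obtain the following.
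\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item Upscaling a checkpoint with many unstable directions, using small noise $\sigma$, gives a loss below that of the checkpoint after time $O(\log(1/\sigma))$ (Theorem~\ref{thm:up}).
\item For linearly independent inputs, a run of bounded path length reaches any target loss in a time independent of the width. For general inputs, it can fail only if the features feeding every hidden layer become nearly linearly dependent (Theorem~\ref{thm:global}).
\end{enumerate}

The \textbf{third contribution} (Section~\ref{sec:limit}) is the passage to infinite width. Under the same hypotheses, with independent inputs, the loss converges to its limit uniformly on $[0,\infty)$. The width needed for a proxy model therefore does not grow with the horizon. For deep linear networks this holds with no hypothesis on the run or the data.

Appendix~\ref{app:related} compares these results with earlier work.

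\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm and $\odot$ for the entrywise product. For $z\in\RR^N$, let $|z|_p=(N^{-1}\sum_i|z_i|^p)^{1/p}$. The function $\omega(\delta)=\delta\log(e/\delta)$ is increasing and concave on $[0,1]$. Positive constants $c,C$ may change between lines. They depend on the depth, activations, data, the bound $B$ below, and the parameters fixed in each statement. They never depend on the width or the time.

\section{Avoiding saddles at all widths}\label{sec:saddle}

Fix data $(x^0_a,y_a)\in\RR^d\times\RR$ for $a=1,\dots,m$. An MLP with $L$ hidden layers of width $N\ge d$ computes
\[
h^\ell_a=W^\ell x^{\ell-1}_a,\qquad x^\ell_a=\phi_\ell(h^\ell_a),\qquad f_a=N^{-1}\langle v,x^L_a\rangle .
\]
Each $\phi_\ell$ is $C^3$ with its first three derivatives bounded. The residuals are $r_a=y_a-f_a$ and the loss is $\cL=\frac12\sum_ar_a^2$. The backward signals are
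\[
g^L_a=v,\qquad u^\ell_a=\phi_\ell'(h^\ell_a)\odot g^\ell_a,\qquad g^{\ell-1}_a=(W^\ell)^\top u^\ell_a .
\]
We collect the parameters in $L+1$ blocks and use the norm natural to $\mu$P:
\[
\theta=(\theta^1,\dots,\theta^{L+1})=(W^1,\sqrt NW^2,\dots,\sqrt NW^L,v),\qquad
\mn\theta=N^{-1/2}\max_\ell\|\theta^\ell\| .
\]
In these coordinates, $\mu$P noise of level $\sigma$ is $\sigma Z$ with $Z$ standard Gaussian. Gradient flow under $\mu$P is
\begin{equation}\label{eq:flow}
\frac{d\theta_t}{dt}=b(\theta_t),\qquad b=-N\nabla\cL=\sum_ar_a\psi_a,
\end{equation}
where
\[
\psi_a=N\nabla f_a=\bigl(u^1_a(x^0_a)^\top,\ N^{-1/2}u^2_a(x^1_a)^\top,\dots,N^{-1/2}u^L_a(x^{L-1}_a)^\top,\ x^L_a\bigr).
\]
The path length is $\Len(s,t)=N^{-1/2}\int_s^t|b(\theta_{t'})|\,dt'$. Since $d\cL/dt=-|b|^2/N$,
\begin{equation}\label{eq:energy}
\Len(s,t)^2\le(t-s)\bigl(\cL(\theta_s)-\cL(\theta_t)\bigr).
\end{equation}
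In particular, the flow exists for all $t\ge0$. Let $A(\theta)=-N\nabla^2\cL(\theta)$ be the Jacobian of $b$.

\begin{definition}\label{def:S}
Fix $B\ge1$. The set $\cS$ of \emph{well-scaled} parameters consists of those $\theta$ with $\mn\theta\le B$ and
\[
\frac1N\sum_{i=1}^N\exp\bigl(|g^\ell_{a,i}|/B\bigr)\le2
\]
for every $a$ and every layer $\ell$ whose activation is not affine. For $\kappa\in(0,1]$, we call $\theta$ \emph{$\kappa$-unstable} if $A(\theta)$ has at least $\kappa N$ eigenvalues that are at least $\kappa$.
\end{definition}

Membership in $\cS$ quantifies the $\mu$P requirement that spectral norms and signal coordinates be of order one. The bound $B$ can be arbitrarily large, so the features may move far from their initial values.

\subsection{Warm-up: a linear saddle}

Suppose for a moment that $b(\theta)=A\theta$, where $A$ is fixed, symmetric and has $j\ge\kappa N$ eigenvalues at least $\kappa$. If $\Len(0,\tau)\le1$, then the projection of $\theta_0$ on their eigenvectors has norm at most $\sqrt N/(e^{\kappa\tau}-1)$. For $\theta_0=\bar\theta+\sigma Z$, this has probability at most
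\[
\Bigl(\frac{C}{\sigma\sqrt\kappa\,(e^{\kappa\tau}-1)}\Bigr)^{j}\le e^{-c\tau N}
\qquad\text{once }\tau\ge C\log(2+1/\sigma).
\]
The number of unstable directions matters. With only one, the escape would take time of order $\log N$.

\subsection{Extension to deep nonlinear networks}

For a nonlinear network, a change of size $N^{-1/2}$ in $\mn\cdot$ can move one preactivation by one. It can thus change $A$ by order one in spectral norm. The region where the usual linearization applies therefore shrinks as $N$ grows. The conclusion of the warm-up survives all the same.

\begin{theorem}[Width-uniform stable manifold theorem]\label{thm:sm}
For every $\kappa\in(0,1]$ there are $c,C>0$ with the following property. Let $\cT_\tau$ be the set of $\kappa$-unstable points whose trajectory stays in $\cS$ during $[0,\tau]$ and has $\Len(0,\tau)\le c/\log\tau$. For all $\bar\theta$, all $\sigma>0$ and all integers $\tau$ with $C\log(2+1/\sigma)\le\tau\le N$,
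\[
\PP\bigl(\bar\theta+\sigma Z\in\cT_\tau\bigr)\le e^{-c\tau N}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:sm}. No spectral gap or nearby critical point is assumed. The product $\tau N$ in the exponent is what allows the theorem to be used long after the noise was added, since training for time $T$ concentrates the law of the weights by a factor of at most $e^{CTN}$.

\section{Training from a noisy warm start}

Throughout this section, $\theta_0=\bar\theta+\sigma Z$ with $\sigma>0$ and $\mn{\bar\theta}\le B$. Training from scratch is the case $\bar\theta=0$. In the method of Ma et al.\ (2026), $N=kn$ and $\bar\theta=\iota\theta_{\rm base}$ for a checkpoint of width $n$. The widening map $\iota$ repeats the rows of $W^1$ and the entries of $v$ $k$ times, and sends each hidden matrix $W^\ell$, $2\le\ell\le L$, to $k^{-1}W^\ell\otimes\mathbf 1_k\mathbf 1_k^\top$. It repeats all forward and backward signals, so it preserves $\cL$, $\mn\cdot$ and membership in $\cS$.

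From now on we assume that \emph{no $\phi'_\ell$ has a zero}. This covers tanh, the sigmoid, erf, softplus and the identity.

\subsection{Unstable directions and the effect of upscaling}\label{sec:land}

Put $\bar x^0_a=x^0_a$ and $\bar x^\ell_a=x^\ell_a/\sqrt N$ for $\ell\ge1$, and define
\[
\lambda(\theta)=\max_{0\le\ell<L}\ \lambda_{\min}\bigl((\langle\bar x^\ell_a,\bar x^\ell_{a'}\rangle)_{a,a'}\bigr).
\]
If the inputs are linearly independent, the term $\ell=0$ bounds $\lambda(\theta)$ below by a positive constant for all $\theta$. Generic inputs with $d\ge m$ are independent, and any distinct inputs become so after a suitable frozen embedding.

\begin{proposition}[Positive loss gives many unstable directions]\label{prop:land}
For all $\varepsilon,s>0$ there is $\kappa>0$ such that the following holds for $N\ge8m$. Suppose $\mn\theta\le B$, $\cL(\theta)\ge\varepsilon$, $\lambda(\theta)\ge\varepsilon$, and each hidden matrix has at most $N/(8L)$ singular values below $s$. Then $\theta$ is $\kappa$-unstable.
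\end{proposition}

\begin{proof}
Choose $a$ with $r_a^2\ge2\varepsilon/m$ and a layer $\ell$ attaining $\lambda(\theta)$. There is a vector $z$ with $|z|\le\varepsilon^{-1/2}$ and $\langle z,\bar x^\ell_{a'}\rangle=\mathbf 1\{a'=a\}$. Let $G_j=\diag\phi_j'(h^j_a)$ and
\[
J=G_LW^L\cdots W^{\ell+2}G_{\ell+1}.
\]
For $w\in\RR^N$, let $\zeta(w)$ have block $\ell+1$ equal to $wz^\top$, last block equal to $M\operatorname{sign}(r_a)Jw$, and all other blocks zero. The constant $M$ is chosen below.

Moving along $\zeta=\zeta(w)$ shifts $h^{\ell+1}_a$ by $w$ and leaves the hidden states of the other examples unchanged. Hence
\[
\langle\zeta,A\zeta\rangle=2M|r_a||Jw|^2+r_a\,w^\top Sw-N\sum_{a'}\langle\nabla f_{a'},\zeta\rangle^2 ,
\]
where $S=\sum_{j>\ell}J_j^\top\diag(\phi_j''(h^j_a)\odot g^j_a)J_j$ and $J_j=\partial h^j_a/\partial h^{\ell+1}_a$. The bound on $\mn\theta$ gives $\|J_j\|+|h^j_a|_2+|g^j_a|_2\le C$, so $|S|\le C\sqrt N$.

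By Markov's inequality, all but $N/(8L)$ coordinates of $h^j_a$ lie in a fixed compact interval. On it, $|\phi_j'|\ge c$. Thus each of the at most $2L$ factors of $J$ is bounded below on a subspace of codimension at most $N/(8L)$. It follows that $|Jw|\ge c_0|w|$ on a subspace of codimension at most $N/4$. Also $|w^\top Sw|\le C_0|w|^2$ on a subspace of codimension at most $N/8$.

Take $M=(C_0+1)/(2c_0^2)$ and impose the $m\le N/8$ linear conditions $\langle\nabla f_{a'},\zeta(w)\rangle=0$. On the remaining space, of dimension at least $N/2$, we have $\langle\zeta,A\zeta\rangle\ge|r_a||w|^2\ge c|\zeta|^2$. The map $w\mapsto\zeta(w)$ is injective, so the min--max principle finishes the proof.
\end{proof}

Suppose the checkpoint is a critical point. Without noise, its widening never moves. The next result shows that small noise gains more than it costs.

\begin{theorem}[Upscaling improves on the checkpoint]\label{thm:up}
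Fix $k$ and $\kappa$. There are $c,C>0$ such that the following holds for every $\kappa$-unstable $\theta_{\rm base}\in\cS$ of width $n$. Let $\sigma\le c$ and $\tau=\lceil C\log(1/\sigma)\rceil\le N=kn$. With probability at least $1-e^{-N}$, the upscaled run either leaves $\cS$ during $[0,\tau]$ or satisfies
\[
\cL(\theta_\tau)\le\cL(\theta_{\rm base})-\frac{c}{\tau\log^2\tau}.
\]
\end{theorem}

\begin{proof}
The map $\iota$ is linear, with $\cL\circ\iota=\cL$ and $|\iota\zeta|^2=k|\zeta|^2$. So it preserves the Rayleigh quotients of $A$, and $\bar\theta$ is $(\kappa/k)$-unstable. By \eqref{eq:gauss} below, $\mn{\sigma Z}\le4\sigma$ except with probability $(L+1)e^{-2N}$. Lemma~\ref{lem:reg}(b) then gives
\[
\cL(\theta_0)\le\cL(\theta_{\rm base})+C\sigma,\qquad |A(\theta_0)-A(\bar\theta)|\le C\sqrt N\,\omega(4\sigma).
\]
By the Hoffman--Wielandt inequality, $\theta_0$ is $\kappa/(2k)$-unstable for small $\sigma$. By Theorem~\ref{thm:sm}, except with probability $e^{-2N}$, a run that stays in $\cS$ has $\Len(0,\tau)>c/\log\tau$. By \eqref{eq:energy} its loss falls by at least $c^2/(\tau\log^2\tau)$. This exceeds $2C\sigma$ when $\sigma$ is small.
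\end{proof}

\subsection{Global convergence}\label{sec:global}

The initial noise also acts on plateaus that are met much later.

\begin{proposition}[Late plateaus]\label{prop:plateau}
Fix $\sigma,\varepsilon>0$. There are $c>0$ and an integer $K\ge2$ such that, for all integers $T\ge2$ and $N\ge KT$, the following four conditions hold together with probability at most $e^{-N}$:
\[
\theta_t\in\cS\text{ for all }t\le KT,\qquad \cL(\theta_T)\ge\varepsilon,\qquad\lambda(\theta_T)\ge\varepsilon,\qquad\Len(T,KT)\le\frac c{\log T}.
\]
\end{proposition}

\begin{proof}
\emph{Singular values.} Let $W$ be a hidden matrix at time zero, and fix a subspace of $\RR^N$ of codimension $j=\lceil N/(20L)\rceil$. For a unit vector $z$, the vector $Wz$ is Gaussian with covariance $\sigma^2I/N$. So $\PP(|Wz|\le3s)\le(5s/\sigma)^N$. For $s\le1$, the unit sphere of the subspace has an $(s/B)$-net of size at most $(3B/s)^{N-j}$. The union bound over this net is $(15B/\sigma)^N(s/3B)^j$, which is at most $e^{-2N}$ for a small constant $s$. Outside this event, $\|W\|\le B$ implies that $|Wz|\ge2s|z|$ on the whole subspace.

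By \eqref{eq:energy}, the change in $W$ up to time $T$ has squared Frobenius norm at most $CT$. It therefore has at most $CT/s^2$ singular values above $s$. At time $T$, at most $j+CT/s^2$ singular values of the matrix are below $s$, and this is at most $N/(8L)$ when $K$ is large. By Proposition~\ref{prop:land}, except with probability $Le^{-2N}$, the four conditions imply that $\theta_T$ is $\kappa$-unstable. Here $\kappa$ does not depend on $K$.

\emph{Volume.} Let $\mathcal U$ be the set of $\theta_0$ for which the four conditions hold and $\theta_T$ is $\kappa$-unstable. Put $\tau=(K-1)T$. If $c$ is small in terms of $K$, the time-$T$ flow maps $\mathcal U$ injectively into $\cT_\tau$.

Let $\gamma$ be the density of $\theta_0$. While $\theta_t\in\cS$, Lemma~\ref{lem:reg}(a) and \eqref{eq:thin} give
\[
\Bigl|\frac d{dt}\log\gamma(\theta_t)\Bigr|=\sigma^{-2}|\langle\theta_t-\bar\theta,b(\theta_t)\rangle|\le CN,
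\qquad|\Tr A(\theta_t)|\le CN .
\]
By Liouville's formula, $\Tr A$ is the logarithmic derivative of the Jacobian determinant of the flow. A change of variables and Theorem~\ref{thm:sm} now yield
\[
\int_{\mathcal U}\gamma\le e^{CTN}\int_{\cT_\tau}\gamma\le e^{CTN-c'(K-1)TN},
\]
with $C,c'$ independent of $K$. For large $K$ this is at most $e^{-2N}$, and $(L+1)e^{-2N}\le e^{-N}$.
\end{proof}

\begin{theorem}[Convergence in width-independent time]\label{thm:global}
Fix $\sigma,\varepsilon>0$. There is $C$ such that the following holds for all $\Lambda\ge1$ and $N\ge T_*:=\exp(\exp(C\Lambda))$. With probability at least $1-Ne^{-N}$, if
\[
\theta_t\in\cS\ \text{ and }\ \lambda(\theta_t)\ge\varepsilon\quad\text{for all }t\le T_*,\qquad\text{and}\qquad\Len(0,T_*)\le\Lambda,
\]
then $\cL(\theta_t)<\varepsilon$ for all $t\ge T_*$. For linearly independent inputs, the condition on $\lambda$ can be dropped.
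\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:plateau} with $T=K^j$ for $j=1,\dots,J$, where $J$ is the least integer with $\sum_{j\le J}c/(j\log K)>\Lambda$. Then $K^{J+1}\le T_*$ for a suitable $C$. Suppose the stated conditions hold and $\cL(\theta_{T_*})\ge\varepsilon$. The loss is nonincreasing, so outside $J\le N$ exceptional events each interval $[K^j,K^{j+1}]$ carries length more than $c/(j\log K)$. The total exceeds $\Lambda$, a contradiction. For independent inputs, decrease $\varepsilon$ until it is below the least eigenvalue of their Gram matrix.
\end{proof}

\begin{remark}[Layerwise hyperparameters]\label{rem:lr}
The results of this subsection allow a positive learning rate $\eta_\ell$ and noise level $\sigma_\ell$ for each block. Dividing $\theta^\ell$ by $\sqrt{\eta_\ell}$ restores \eqref{eq:flow}, and the resulting multipliers are absorbed into the activations. Theorem~\ref{thm:sm} applies to any Gaussian with covariance at least $\sigma^2I$, because such a law is a mixture of translates of $\mathcal N(0,\sigma^2I)$. The other steps change only in their constants.
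\end{remark}

\subsection{The infinite-width limit over all horizons}\label{sec:limit}

Let $N\to\infty$ in one of two settings. Either $\bar\theta=0$, or $k$ is fixed and $\bar\theta$ widens a network trained from scratch for a fixed number of gradient steps, independently of $Z$.

We use one consequence of the Tensor Program master theorems of Yang and Hu (2021) and Ma et al.\ (2026), which cover these two settings. For fixed $\eta$ and $j$, the loss after $j$ steps of $\theta\mapsto\theta+\eta b(\theta)$ converges almost surely to a constant. The same holds with layerwise learning rates.

\begin{definition}
The family of runs is \emph{regular} if there are $B$ and $\Lambda$ such that, for every fixed $T$, with probability tending to one, $\mn{\bar\theta}\le B$, the run stays in $\cS$ during $[0,T]$, and $\Len(0,T)\le\Lambda$.
\end{definition}

The width tends to infinity first. Regularity thus says that the infinite-width run is well scaled and has finite length. It plays the role of the convergence hypothesis of Chizat and Bach (2018).

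\begin{corollary}[Optimality and transfer at all horizons]\label{cor:limit}
Suppose the inputs are linearly independent and the family is regular. Let $\cL_N(t)$ be the loss at width $N$ and time $t$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item There is a deterministic curve $\cL_\infty$ with $\lim_{t\to\infty}\cL_\infty(t)=0$ such that $\sup_{t\ge0}|\cL_N(t)-\cL_\infty(t)|\to0$ in probability.
\item For every $\varepsilon>0$ there are $T,\eta_0>0$ such that gradient descent with any fixed step $\eta\le\eta_0$ has loss at most $\varepsilon$ after $\lfloor T/\eta\rfloor$ steps, with probability tending to one.
\item Let $\mathcal H$ be a finite grid of noise levels and learning rates, each giving a regular family. Let $\hat h(T)\in\mathcal H$ minimize the loss at time $T$ and width $N_0$. As $N_0,N\to\infty$,
\[
\sup_{T\ge0}\Bigl(\cL_N(T;\hat h(T))-\min_{h\in\mathcal H}\cL_N(T;h)\Bigr)\to0\quad\text{in probability.}
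\]
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose the flow stays in $\cS$ during $[0,T]$. Then $\mn{b(\theta_t)}\le C_0$. Let $\theta^\eta_j$ be the gradient descent iterates from $\theta_0$, and set $e_j=C_0\eta+\mn{\theta^\eta_j-\theta_{j\eta}}$. Lemma~\ref{lem:reg}(b) needs only one of its two points to lie in $\cS$. It gives $e_{j+1}\le e_j+C\eta\,\omega(e_j)$ as long as $e_j\le1$. Comparison with the equation $z'=C\omega(z)$ shows that, for small $\eta$,
\[
e_j\le e\cdot(C_0\eta)^{\exp(-CT)}\qquad\text{whenever }j\eta\le T .
\]
So the losses of descent and flow differ by an amount that vanishes with $\eta$, uniformly in $N$.

The master theorem now implies that $\cL_N(t)$ converges in probability to a constant $\cL_\infty(t)$. The curves are uniformly Lipschitz on $[0,T]$, so the convergence is uniform there. By Theorem~\ref{thm:global}, applied conditionally on $\bar\theta$, we have $\cL_N\le\varepsilon$ on $[T_*,\infty)$ with probability tending to one. Hence $\cL_\infty\le\varepsilon$ there too. This proves (a) and (b).

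The supremum in (c) is at most $2\max_h\sup_t|\cL_N(t;h)-\cL_{N_0}(t;h)|$. It tends to zero by (a) and Remark~\ref{rem:lr}.
\end{proof}

\begin{corollary}[Deep linear networks]\label{cor:linear}
If every $\phi_\ell$ is the identity, the family is regular for all depths, data and positive hyperparameters. The conclusions of Corollary~\ref{cor:limit} then hold for arbitrary inputs, with $\cL-\min\cL$ in place of $\cL$.
\end{corollary}

\begin{proof}
By a singular value decomposition of the inputs, $\cL-\min\cL$ is the loss of a dataset with independent inputs. The part of $W^1$ orthogonal to them never changes, so we may assume $d=m$. Put $U_\ell=\theta^\ell/\sqrt N$, with $U_{L+1}$ written as a row. Then $f_a=U_{L+1}\cdots U_1x_a^0$ and $dU/dt=-\nabla_U\cL$. The norms $\mn{\bar\theta}$ and $\mn{\theta_0}$ are bounded with probability tending to one, by \eqref{eq:gauss} and because $\mn{b(\theta)}$ is at most polynomial in $\mn\theta$.

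We bound the weights as in Bah et al.\ (2022). The matrices $U_{\ell+1}^\top U_{\ell+1}-U_\ell U_\ell^\top$ are conserved. With $R=|U_{L+1}|$, this gives $\|U_\ell\|^2\le R^2+C$. Substituting these identities successively, starting from $\ell=1$, gives $|U_{L+1}\cdots U_1|^2=R^{2L+2}+O((1+R)^{2L})$. The loss bounds the left side, so $R\le C$. The run therefore stays in $\cS$ for a suitable $B$.

For the length, take any point of the run and compress each hidden layer to the span of its forward and backward signals. This span has dimension at most $m+1$, since the backward signal does not depend on $a$. The compression preserves $\cL$ and $|\nabla_U\cL|$ and does not increase norms. At width $m+1$, the loss is a polynomial with a finite set $\mathcal V$ of critical values. The gradient inequality of \L ojasiewicz (1963), on a compact ball, gives $\beta<1$ with $|\nabla_U\cL|\ge c\operatorname{dist}(\cL,\mathcal V)^\beta$. By compression, the same inequality holds along the run at every width. Hence $\Len(0,\infty)\le C\int_0^{C}\operatorname{dist}(z,\mathcal V)^{-\beta}dz\le C$.
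\end{proof}

\section{Conclusions and limitations}

The randomness of a $\mu$P initialization, or of a single upscaling step, remains effective long after it is introduced. With independent inputs, a well-scaled infinite-width run cannot approach a positive loss along a path of finite length. Such a run therefore has no plateau on which the limits of large width and long time disagree.

The results fall short of unconditional convergence for nonlinear networks. First, we have not proved regularity in that case: neither the tail bound nor the length bound is derived from the dynamics. A run could in principle keep a positive loss by drifting forever or by leaving $\cS$. Second, for dependent inputs we do not exclude that the features collapse. Third, we treat a fixed finite dataset, the square loss and smooth activations, trained by gradient flow or small gradient steps. ReLU, Adam and the edge of stability are not covered. Finally, our time bound is doubly exponential in the path length, and the transfer statement concerns the training loss and has no rate.

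\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item B.~Bah, H.~Rauhut, U.~Terstiege and M.~Westdickenberg (2022). Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. \emph{Inf.\ Inference}.
\item R.~Bowen and D.~Ruelle (1975). The ergodic theory of Axiom A flows. \emph{Invent.\ Math.}
\item T.~Chen, I.~Goodfellow and J.~Shlens (2016). Net2Net: Accelerating learning via knowledge transfer. \emph{ICLR}.
\item Z.~Chen, E.~Vanden-Eijnden and J.~Bruna (2022). On feature learning in neural networks with global convergence guarantees. \emph{ICLR}.
\item Z.~Chen, G.~Yang, Q.~Zhao and Q.~Gu (2025). Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization. arXiv:2503.09565.
\item L.~Chizat and F.~Bach (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}.
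\item L.~Chizat, M.~Colombo, X.~Fern\'andez-Real and A.~Figalli (2024). Infinite-width limit of deep linear neural networks. \emph{Comm.\ Pure Appl.\ Math.}
\item T.~Ding, D.~Li and R.~Sun (2026). A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327.
\item R.~DiPerna and P.-L.~Lions (1989). Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent.\ Math.}
\item S.~Du, C.~Jin, J.~Lee, M.~Jordan, B.~P\'oczos and A.~Singh (2017). Gradient descent can take exponential time to escape saddle points. \emph{NeurIPS}.
\item K.~Fukumizu and S.~Amari (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. \emph{Neural Networks}.
\item N.~Ghosh, D.~Wu and A.~Bietti (2025). Understanding the mechanisms of fast hyperparameter transfer. arXiv:2512.22768.
\item S.~Hayou (2025). A proof of learning rate transfer under $\mu$P. arXiv:2511.01734.
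\item C.~Jin, R.~Ge, P.~Netrapalli, S.~Kakade and M.~Jordan (2017). How to escape saddle points efficiently. \emph{ICML}.
\item J.~Lee, M.~Simchowitz, M.~Jordan and B.~Recht (2016). Gradient descent only converges to minimizers. \emph{COLT}.
\item S.~\L ojasiewicz (1963). Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'equations aux d\'eriv\'ees partielles}, CNRS.
\item Y.~Ma, N.~Chen, M.~D\'iaz, S.~Hayou, D.~Kunisky and S.~Villar (2026). $\mu$pscaling small models: Principled warm starts and hyperparameter transfer. arXiv:2602.10545.
\item Q.~Nguyen and M.~Hein (2017). The loss surface of deep and wide neural networks. \emph{ICML}.
\item D.~Palomar and S.~Verd\'u (2006). Gradient of mutual information in linear vector Gaussian channels. \emph{IEEE Trans.\ Inf.\ Theory} 52(1).
\item M.~Payar\'o and D.~Palomar (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans.\ Inf.\ Theory} 55(8).
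\item R.~Petit, C.~Poon and G.~Peyr\'e (2026). On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
\item H.~T.~Pham and P.-M.~Nguyen (2021). Global convergence of three-layer neural networks in the mean field regime. \emph{ICLR}.
\item M.~Sakai and M.~Imaizumi (2026). Fast learning rate transfer in shallow linear networks at growing training horizons. arXiv:2609.35029.
\item S.~Tatikonda and S.~Mitter (2004). Control under communication constraints. \emph{IEEE Trans.\ Automat.\ Control}.
\item M.~Tsipory, O.~Gaash, I.~Harel, N.~Srebro and D.~Soudry (2026). Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
\item S.~Verd\'u (2010). Mismatched estimation and relative entropy. \emph{IEEE Trans.\ Inf.\ Theory}.
\item R.~Vershynin (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
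\item G.~G.~Wen, A.~Bietti, N.~Ghosh, T.~Misiakiewicz and D.~Wu (2026). On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.
\item G.~Yang and E.~Hu (2021). Tensor Programs IV: Feature learning in infinite-width neural networks. \emph{ICML}.
\item G.~Yang, E.~Hu et al.\ (2022). Tensor Programs V: Tuning large neural networks via zero-shot hyperparameter transfer. arXiv:2203.03466.
\end{list}}

\appendix

\section{Related work}\label{app:related}

\paragraph{Global convergence with feature learning.}
Corollary~\ref{cor:limit} is modelled on the conditional theorem of Chizat and Bach (2018). Petit et al.\ (2026) extend that theorem to further shallow models, still assuming convergence. Pham and Nguyen (2021) treat three layers in a mean-field scaling, where hidden matrices have entries of size $1/N$ and so lack the order-one random spectrum of $\mu$P. These works allow more general data than we do. Chen et al.\ (2022) obtain rates for partially trained networks with independent input features, and Chizat et al.\ (2024) for three-layer linear $\mu$P networks. Tsipory et al.\ (2026) take a thermodynamic approach to global convergence in deep networks.

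The closest result for nonlinear $\mu$P networks is that of Chen et al.\ (2025). They prove that features are linearly independent at each finite step, and deduce that a run whose weights \emph{stop changing at a finite step} has zero error. This leaves open degeneration as $t\to\infty$, which is the case treated here.

\paragraph{Saddle points and neuron duplication.}
Almost sure avoidance of strict saddles (Lee et al., 2016) comes with no time bound, and escape can be exponentially slow (Du et al., 2017). Jin et al.\ (2017) obtain fast escape using repeated perturbations and a Hessian that is Lipschitz in spectral norm. Duplicating neurons can turn minima into saddles (Fukumizu and Amari, 2000; Ding et al., 2026). Proposition~\ref{prop:land} uses independent features, monotone activations and weight matrices of large rank, as do Nguyen and Hein (2017). It tolerates a fraction of small singular values and counts the unstable directions. To our knowledge, no width-uniform escape theorem was known for noiseless training of deep nonlinear $\mu$P networks.

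\paragraph{Hyperparameter transfer.}
Hayou (2025) proves learning rate transfer for linear MLPs at a fixed horizon, and Ghosh et al.\ (2025) formalize fast transfer. Wen et al.\ (2026) obtain fixed-horizon rates for polynomial networks and treat growing horizons in sketched linear regression. Sakai and Imaizumi (2026) treat growing horizons for shallow linear networks. These results are finer within their models. Corollary~\ref{cor:limit} is qualitative, but covers regular deep nonlinear runs at all horizons.

\paragraph{Origins of the method.}
Theorem~\ref{thm:sm} is an analogue of the volume lemma of Bowen and Ruelle (1975). The idea that holding an unstable system in place costs information at a fixed rate appears in the data-rate theorems of control theory (Tatikonda and Mitter, 2004). Estimate \eqref{eq:err} is a commutator bound in the spirit of DiPerna and Lions (1989). The covering in Step~1 below uses the potential from the perceptron mistake bound.

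\section{Missing details from Section~\ref{sec:saddle}: the stable manifold theorem}

\subsection{Background: Gaussian matrices and Gaussian channels}

Call a parameter vector \emph{thin} if each of its blocks has rank at most $4m$. By duality of the nuclear and spectral norms,
\begin{equation}\label{eq:thin}
|\langle\zeta,\zeta'\rangle|\le C\sqrt N\,|\zeta|\,\mn{\zeta'}\qquad\text{for thin }\zeta\text{ and arbitrary }\zeta' .
\end{equation}
The standard bound on Gaussian matrices (Vershynin, 2018) reads
\begin{equation}\label{eq:gauss}
\PP(\mn Z>2+s)\le(L+1)e^{-Ns^2/2}.
\end{equation}
If $\xi$ is centered Gaussian with covariance at most $\delta^2I$, then $\delta Z$ is distributed as $\xi$ plus an independent centered vector. Jensen's inequality gives $\E\mn\xi^p\le C_p\delta^p$. We also use that unit spheres in dimension at most $N$ have $\frac14$-nets of size at most $9^N$. For any matrix $E$, there are net vectors $z,w$ with $z^\top Ew\ge\|E\|/2$.

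Let $X$ be a bounded random vector, let $Q$ be positive definite, and let $Y=X+Q^{-1/2}Z$ with $Z$ independent of $X$. Write $p$ for the density of $Y$ and $\mathcal I(Q)$ for the mutual information of $X$ and $Y$. Put
\[
\hat X=\E[X\mid Y],\qquad V_Y=\Cov(X\mid Y),\qquad\Sigma=Q^{1/2}\,\E V_Y\,Q^{1/2}.
\]
Differentiating $p$ gives $\nabla\log p(Y)=-Q(Y-\hat X)=-Q^{1/2}\E[Z\mid Y]$. Since $\Sigma=\E\Cov(Z\mid Y)$,
\begin{equation}\label{eq:score}
0\preceq\Sigma\preceq I,\qquad I-\Sigma=\Cov\bigl(Q^{-1/2}\nabla\log p(Y)\bigr).
\end{equation}
Under a symmetric variation $dQ$, one has (Palomar and Verd\'u, 2006; Payar\'o and Palomar, 2009)
\begin{equation}\label{eq:immse}
d\mathcal I=\tfrac12\Tr(dQ\,\E V_Y),\qquad d\,\E V_Y=-\E[V_Y\,dQ\,V_Y].
\end{equation}
If $X$ moves by the flow \eqref{eq:flow}, the entropy of $Y$ has derivative $-\E\langle b(X),\nabla\log p(Y)\rangle$. Since $Z$ is independent of $X$, this gives
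\begin{equation}\label{eq:dt}
\partial_t\mathcal I(Q)=\E\langle b(X),Q(X-\hat X)\rangle .
\end{equation}
Finally, let $\tilde p$ be the output density for a Gaussian input, and let $Q=e^qQ_0$. The relative de Bruijn identity (Verd\'u, 2010) states that
\begin{equation}\label{eq:debruijn}
\partial_q\KL(p\,\|\,\tilde p)=\tfrac12\,\E\bigl|Q^{-1/2}\nabla\log(p/\tilde p)(Y)\bigr|^2 .
\end{equation}

\subsection{Regularity of the vector field}

The next lemma contains everything that the proof of Theorem~\ref{thm:sm} uses about the network. Part (c) replaces continuity of the Hessian in spectral norm: it says that linearization is accurate in \emph{random} directions.

\begin{lemma}\label{lem:reg}
Let $\theta\in\cS$ and $0<\delta\le1$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item We have $\cL(\theta)\le C$, $|b(\theta)|+|A(\theta)|\le C\sqrt N$ and $\operatorname{rank}A(\theta)\le CN$. At every point, the blocks of $b$ have rank at most $m$ and the blocks of $A\zeta$ have rank at most $2m$.
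\item If $\mn{\theta'-\theta}\le\delta$, then $|\cL(\theta')-\cL(\theta)|\le C\delta$ and
\[
|b(\theta')-b(\theta)|+|A(\theta')-A(\theta)|\le C\sqrt N\,\omega(\delta).
\]
\item If $\xi$ is centered Gaussian with covariance at most $\delta^2I$, then
\[
\E|b(\theta+\xi)-b(\theta)-A(\theta)\xi|^2\le CN\delta^3 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the example index, and omit the layer index when it is clear.

\emph{(a)} By induction over layers, $|r|$ and the $|\cdot|_2$ norms of $h,x,g,u$ are at most $C$. This bounds $\cL$ and $b$. Let a dot denote the derivative in a direction $\zeta$. Then $\dot h^1=\zeta^1x^0$, $\dot g^L=\zeta^{L+1}$, $\dot r=-\langle\psi,\zeta\rangle/N$, and
\begin{align*}
\dot h^\ell&=W^\ell\dot x^{\ell-1}+N^{-1/2}\zeta^\ell x^{\ell-1},&\dot x&=\phi'(h)\odot\dot h,\\
\dot g^{\ell-1}&=(W^\ell)^\top\dot u^\ell+N^{-1/2}(\zeta^\ell)^\top u^\ell,&\dot u&=\phi'(h)\odot\dot g+\phi''(h)\odot g\odot\dot h .
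\end{align*}
A hidden block of $A\zeta$ is $N^{-1/2}\sum_a[(\dot ru+r\dot u)x^\top+ru\dot x^\top]$, and the two outer blocks are simpler. So each block has rank at most $2m$. Also $A\zeta$ is a linear function of $O(N)$ dotted coordinates, which bounds the rank of $A$.

Unrolling the recursions writes $A$ as a sum of $O(1)$ products, each passing through a space of dimension at most $N$. Apart from fixed bounded maps, the factors are of three types:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $r$, a hidden matrix $W^\ell$, one of the maps $\zeta\mapsto N^{-1/2}\zeta^\ell x$, $N^{-1/2}(\zeta^\ell)^\top u$, $N^{-1/2}\langle\psi,\zeta\rangle$, or an adjoint of these;
\item $\diag\phi'(h)$ or $\diag\phi''(h)$;
\item $\diag g$ for a non-affine layer, at most once in each product.
\end{enumerate}
Types (i) and (ii) have bounded spectral norm, and $|\diag g|\le C\sqrt N$. Hence $|A|\le C\sqrt N$.

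\emph{(b)} Write $\Delta$ for the change from $\theta$ to $\theta'$. The forward recursion gives $|\Delta h|_2+|\Delta x|_2+|\Delta r|\le C\delta$. In a non-affine layer, split $g=g(\theta)$ at the level $4B\log(e/\delta)$. By Definition~\ref{def:S},
\[
g=g_{\rm lo}+g_{\rm hi},\qquad|g_{\rm lo}|_\infty\le C\log(e/\delta),\qquad|g_{\rm hi}|_2\le C\delta .
\]
Thus $|\Delta u|_2\le C|\Delta g|_2+|\Delta\phi'(h)\odot g|_2\le C|\Delta g|_2+C\omega(\delta)$. Backward induction gives $|\Delta g|_2+|\Delta u|_2\le C\omega(\delta)$, and the bound on $b$ follows.

For $A$, change the factors of each product one at a time from their values at $\theta'$ to those at $\theta$. Start with type (iii), which costs $C\sqrt N\omega(\delta)$ in Frobenius norm. A factor of type (i) changes by $C\omega(\delta)$ in spectral norm, and so costs $C\sqrt N\omega(\delta)$ as in (a). A factor of type (ii) changes by $C\sqrt N\delta$ in Frobenius norm and by $C$ in spectral norm. Use the first bound against $g_{\rm lo}$, or when there is no factor $\diag g$, and the second against $g_{\rm hi}$. The cost is again $C\sqrt N\omega(\delta)$.

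\emph{(c)} Now $\Delta$ is the change from $\theta$ to $\theta+\xi$, and dots are derivatives along $\xi$. Write $O(\delta^s)$ for a random variable whose $L^p$ norm is at most $C_p\delta^s$ for every $p<\infty$. Such bounds multiply, by H\"older's inequality, and $\mn\xi=O(\delta)$.

The map $\xi\mapsto\dot h$ has bounded spectral norm. So each $\dot h_i$ is Gaussian with variance at most $C\delta^2$, and $|\dot h|_8=O(\delta)$. The map $J:\xi\mapsto\dot g$ is a sum of products as in (a). In non-affine layers $|g|_8\le C$, so the Schatten $4$-norm of $J$ is at most $CN^{1/4}$. Hence
\[
\sum_i\operatorname{Var}(\dot g_i)^2\le\delta^4|JJ^\top|^2\le C\delta^4N .
\]
All moments of a norm of a Gaussian vector are comparable, so $|\dot g|_4=O(\delta)$. It follows that $|\dot u|_2=O(\delta)$.

In the forward pass, $\Delta h^1=\dot h^1$ and
\[
|\Delta x-\dot x|_2\le C|\Delta h-\dot h|_2+C|\dot h|_4^2,\qquad
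\Delta h^\ell-\dot h^\ell=W^\ell(\Delta x-\dot x)+N^{-1/2}\xi^\ell\Delta x .
\]
By induction, these remainders are $O(\delta^2)$ in $|\cdot|_2$.

In the backward pass, put $\beta=\phi'(h+\Delta h)-\phi'(h+\dot h)$. With entrywise products,
\begin{align*}
\Delta u-\dot u={}&\phi'(h+\Delta h)(\Delta g-\dot g)+\beta(g+\dot g)+[\phi'(h+\dot h)-\phi'(h)]\,\dot g\\
&+[\phi'(h+\dot h)-\phi'(h)-\phi''(h)\dot h]\,g .
\end{align*}
In an affine layer only the first term is present. Otherwise, the vector $\beta$ has bounded entries and $|\beta|_2=O(\delta^2)$, so $|\beta|_{8/3}=O(\delta^{3/2})$ and $|\beta|_4=O(\delta)$. The last three terms have $|\cdot|_2$ norm at most
\[
|\beta|_{8/3}|g|_8+|\beta|_4|\dot g|_4+C|\dot h|_4|\dot g|_4+C|\dot h|_8^2|g|_4=O(\delta^{3/2}).
\]
Also $\Delta g^L=\dot g^L$ and $\Delta g^{\ell-1}-\dot g^{\ell-1}=(W^\ell)^\top(\Delta u-\dot u)+N^{-1/2}(\xi^\ell)^\top\Delta u$. By induction, all backward remainders are $O(\delta^{3/2})$.

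Finally, $f$ is bilinear in $(v,x^L)$, and the blocks of $b/\sqrt N$ are bounded multilinear functions of $r,u,x$ in the norms $|\cdot|_2$. Each argument has first-order change $O(\delta)$ and remainder $O(\delta^{3/2})$. This proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sm}}\label{app:sm}

We cover $\cT_\tau$ by few cells, within each of which the Jacobian is nearly the same function of time. For a Gaussian conditioned on one cell, we measure at each scale how much randomness is missing in the unstable directions. Staying in the cell uses up this deficit at a rate of order $N$. The initial deficit must therefore be of order $\tau N$, which forces the cell to have small probability.

Let $\alpha>0$ be a small constant, to be fixed last. No constant $c,C$ in Steps 1--4 depends on $\alpha$. By the choice of the constants in the theorem, we may assume that $\tau\ge1/\alpha$ and that trajectories from $\cT_\tau$ have length at most $\alpha^2/\log\tau$. Put
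\[
\rho=\frac{\alpha}{\tau\log\tau},\qquad\nu=\min(\sigma,\rho/\tau).
\]
The law of $\bar\theta+\sigma Z$ is a mixture of Gaussians $\Gamma=\mathcal N(\theta^\circ,\nu^2I)$. It suffices to bound $\Gamma(\cT_\tau)$ for each center $\theta^\circ$. By \eqref{eq:gauss},
\begin{equation}\label{eq:outside}
\Gamma\bigl(\mn{\theta-\theta^\circ}>\rho\bigr)\le(L+1)e^{-N(\tau-2)^2/2}.
\end{equation}
It remains to treat $\cT'=\cT_\tau\cap\{\mn{\theta-\theta^\circ}\le\rho\}$.

\paragraph{Step 1: covering by cells.}
Take a trajectory from $\cT'$ and a block $\ell$. Follow the matrix $E_t=N^{-1/2}(\theta^\ell_t-\theta^\ell_0)$, minus the corrections made so far. Whenever $\|E_t\|\ge\rho$, choose net vectors with $z^\top E_tw\ge\rho/2$ and subtract the correction $\frac\rho2zw^\top$. Repeat until $\|E_t\|<\rho$.

Each correction lowers $|E_t|^2$ by at least $\rho^2/4$. Between corrections, the blocks of $b$ have rank at most $m$, so
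\[
\frac d{dt}|E_t|^2\le2\rho\sqrt m\,N^{-1/2}|b(\theta_t)| .
\]
The number of corrections in all blocks is thus at most $C\Len(0,\tau)/\rho\le C\alpha\tau$. Record for each correction its block, its pair $(z,w)$, and the interval $(i,i+1]$ in which it occurs. Since $\tau\le N$, the number of possible records is at most
\begin{equation}\label{eq:count}
\bigl(1+(L+1)\tau\,81^N\bigr)^{C\alpha\tau}\le e^{C\alpha\tau N}.
\end{equation}

Given a record, let $n_i$ be its number of corrections in $(i,i+1]$. Let $\zeta_i$ be $\sqrt N$ times the sum of its corrections up to time $i$. The \emph{cell} of the record is the set of $\theta_0\in\cT'$ such that
\[
\mn{\theta_t-\theta_0-\zeta_i}\le\rho(1+n_i/2)\qquad\text{for all }0\le i<\tau\text{ and }t\in[i,i+1].
\]
The cells are compact and cover $\cT'$. Put $d_i=(4+n_i)\rho$. Any two trajectories $\theta,\theta^*$ from one cell satisfy $\mn{\theta_t-\theta^*_{t'}}\le d_i$ for $t,t'\in[i,i+1]$. For small $\alpha$ we have $\sum_id_i\le5\rho\tau$. By concavity of $\omega$, and since $\rho\ge\tau^{-3}$,
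\begin{equation}\label{eq:di}
d_i\le5\alpha,\qquad\sum_{i<\tau}\omega(d_i)\le\tau\,\omega(5\rho)\le C\alpha .
\end{equation}

Fix a cell of $\Gamma$-measure $e^{-H}>0$ and one trajectory $\theta^*$ from it. Let $X_0$ have law $\Gamma$ conditioned on the cell, and let $X_t$ be its image under the flow. The relative entropy of the law of $X_0$ with respect to $\Gamma$ equals $H$. We will show that $H\ge c\tau N$.

\paragraph{Step 2: transport of information across scales.}
Let $\chi(z)=\min(\max(z,0),1)$. For $t\in[i,i+1)$, set
\[
A=A_i=A(\theta^*_i),\qquad P=P_i=\chi(A_i),\qquad Q_{q,s}=e^{qI+sP}\quad(q\ge0,\ 0\le s\le1).
\]
These matrices commute. Observe $X=X_t$ through the Gaussian channel with precision $Q_{q,s}$, and write $\Sigma_{q,s}$ for the matrix $\Sigma$. Define the \emph{deficit} and the \emph{flux} at scale $q$ by
\[
D(q,t)=\int_0^1\Tr\bigl(P(I-\Sigma_{q,s})\bigr)ds,\qquad
\Phi(q,t)=\int_0^1\Tr\bigl(AP(I-\Sigma_{q,s})\bigr)ds .
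\]
Both lie in $[0,CN]$, by \eqref{eq:score} and Lemma~\ref{lem:reg}(a). By \eqref{eq:immse},
\begin{equation}\label{eq:D}
D(q,t)=\Tr P-2\bigl(\mathcal I(Q_{q,1})-\mathcal I(Q_{q,0})\bigr).
\end{equation}

We first compute the time derivative of $\mathcal I$. Write $Q=Q_{q,s}$, $\delta=e^{-q/2}$ and $Y=X+\xi$. Set $R=b(Y)-b(X)-A\xi$, so that
\[
b(X)=AX+\bigl(b(Y)-AY\bigr)-R .
\]
Insert this into \eqref{eq:dt}. The first term gives $\Tr(A\Sigma_{q,s})$. The second is a function of $Y$ and gives zero.

The vector $R$ is thin. The noise $\xi$ is independent of $X\in\cS$ and has covariance at most $\delta^2I$. So Lemma~\ref{lem:reg}(b) and (c) give
\[
\E|R|^2\le CN\bigl(\delta^3+\delta^2\omega(d_i)^2\bigr).
\]
Next, $Q(X-\hat X)=\E[Q\xi\mid Y]-Q\xi$, and $Q\xi$ is Gaussian with covariance $Q\preceq e\,\delta^{-2}I$. By Jensen's inequality, $\E\mn{Q(X-\hat X)}^2\le C\delta^{-2}$. Now \eqref{eq:thin} and Cauchy--Schwarz yield
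\begin{equation}\label{eq:err}
\bigl|\partial_t\mathcal I(Q_{q,s})-\Tr(A\Sigma_{q,s})\bigr|\le CN\bigl(e^{-q/4}+\omega(d_i)\bigr).
\end{equation}

We next compare the derivatives in $s$ and $q$. Work in an eigenbasis of $A$, with eigenvalues $a_j$, and let $\chi_j=\chi(a_j)$. Put $w_{jl}=\E[(Q^{1/2}V_YQ^{1/2})_{jl}^2]$, which is symmetric and nonnegative. By \eqref{eq:immse},
\[
\partial_s\Sigma_{jj}=\chi_j\Sigma_{jj}-\sum_l\chi_lw_{jl},\qquad\partial_q\Sigma_{jj}=\Sigma_{jj}-\sum_lw_{jl}.
\]
Since $\chi$ is nondecreasing,
\[
\partial_s\Tr(A\Sigma)-\partial_q\Tr(AP\Sigma)=\sum_{j,l}w_{jl}\,a_j(\chi_j-\chi_l)=\frac12\sum_{j,l}w_{jl}(a_j-a_l)(\chi_j-\chi_l)\ge0 .
\]
Integrate over $s$ and combine with \eqref{eq:D} and \eqref{eq:err}. For $t\in(i,i+1)$ we obtain
\begin{equation}\label{eq:transport}
\partial_tD\le2\,\partial_q\Phi+CN\bigl(e^{-q/4}+\omega(d_i)\bigr).
\end{equation}

\paragraph{Step 3: staying in the cell uses up the deficit.}
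Let $M,q_0\ge1$ be constants to be chosen, and define
\[
F(t)=\int_{q_0}^\infty e^{-(q-q_0)/\tau}D(q,t)\,dq\ \ge0 .
\]
We have $AP\preceq MP+A^2/M$ and $\Tr A^2\le CN$. With $0\preceq\Sigma\preceq I$, this gives
\begin{equation}\label{eq:flux}
\Phi\le MD+\frac{CN}M,\qquad
\Phi(q_0,t)\ge\Tr(AP)-M\sup_s\Tr(P\Sigma_{q_0,s})-\frac{CN}M .
\end{equation}

Since $\theta^*_0$ is $\kappa$-unstable, $|P_0|^2\ge\kappa^3N$. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm. So Lemma~\ref{lem:reg}(b) and \eqref{eq:di} give $|P_i-P_0|\le C\alpha\sqrt N$. For small $\alpha$,
\[
\Tr(AP)\ge|P|^2\ge\tfrac34\kappa^3N .
\]

Let $\Pi$ be the orthogonal projection onto the range of $A$. This range consists of thin vectors, so \eqref{eq:thin} gives $|\Pi\zeta|\le C\sqrt N\mn\zeta$ for all $\zeta$. The conditional mean minimizes squared error, and $P\preceq\Pi$. Therefore
\[
\Tr(P\Sigma_{q_0,s})\le e^{q_0+1}\,\E|\Pi(X_t-\theta^*_i)|^2\le Ce^{q_0}\alpha^2N .
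\]

Multiply \eqref{eq:transport} by $e^{-(q-q_0)/\tau}$ and integrate by parts in $q$. The boundary term at infinity vanishes because $\Phi$ is bounded. Differentiation under the integral is justified by \eqref{eq:err}. Using \eqref{eq:flux}, we get
\[
F'\le-\tfrac32\kappa^3N+CN\Bigl(\frac1M+e^{-q_0/4}+Me^{q_0}\alpha^2\Bigr)+\frac{2M}\tau F+CN\tau\,\omega(d_i).
\]
Choose $M$ and $q_0$ large in terms of $\kappa$. For all sufficiently small $\alpha$,
\begin{equation}\label{eq:F}
F'\le-\kappa^3N+\frac{2M}\tau F+CN\tau\,\omega(d_i)\qquad\text{on }(i,i+1).
\end{equation}

At integer times the matrix $P$ changes, while $Q_{q,0}=e^qI$ does not. On the segment between $e^qe^{P_i}$ and $e^qe^{P_{i+1}}$, we have $\E V_Y\preceq e^{-q}I$. By \eqref{eq:immse} and \eqref{eq:D}, the jump of $D(q,\cdot)$ is at most
\[
\|P_{i+1}-P_i\|_*+\|e^{P_{i+1}}-e^{P_i}\|_*\le C\sqrt N\,|A_{i+1}-A_i|\le CN\omega(d_i).
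\]
Here we used that both differences have rank at most $CN$. So $F$ jumps by at most $CN\tau\,\omega(d_i)$.

Integrate \eqref{eq:F} with the factor $e^{-2Mt/\tau}$ over $[0,\tau)$, add the jumps, and use \eqref{eq:di} and $F\ge0$. This gives
\[
0\le F(0)-e^{-2M}\kappa^3\tau N+C\alpha\tau N .
\]
For small $\alpha$, it follows that
\begin{equation}\label{eq:lower}
F(0)\ge c_1\tau N,\qquad c_1=\tfrac12e^{-2M}\kappa^3 .
\end{equation}

\paragraph{Step 4: a large deficit forces small probability.}
Work at $t=0$ and fix $s$. Let $\tilde p$ be the output density for the input $\Gamma$. It is the density of $\mathcal N(\theta^\circ,U)$ with $U=\nu^2I+Q^{-1}$. By data processing, $0\le\KL(p\,\|\,\tilde p)\le H$ for every $q$. The matrices $P,Q,U,\Pi$ commute, so \eqref{eq:score} and \eqref{eq:debruijn} give
\begin{align*}
\Tr\bigl(P(I-\Sigma_{q,s})\bigr)&=\E\bigl|P^{1/2}Q^{-1/2}\nabla\log p(Y)\bigr|^2\\
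&\le4\,\partial_q\KL(p\,\|\,\tilde p)+2e^{-q}\nu^{-2}\,\E\bigl|\Pi U^{-1/2}(Y-\theta^\circ)\bigr|^2 .
\end{align*}
Call the last squared norm $S$. Under $\tilde p$, it is chi-squared with at most $CN$ degrees of freedom. The entropy inequality
\[
\E_p[S/4]\le\KL(p\,\|\,\tilde p)+\log\E_{\tilde p}\,e^{S/4}
\]
shows that $\E_pS\le4H+CN$. Integrate over $q\ge2\log(1/\nu)$ and over $s$, and use $D\le CN$ for smaller $q$. We obtain
\[
F(0)\le CH+CN\log(1/\nu).
\]
Now $\log(1/\nu)\le\log(2+1/\sigma)+4\log\tau$. If the constant in the lower bound on $\tau$ is large, the last term is at most $c_1\tau N/2$. By \eqref{eq:lower}, $H\ge c_2\tau N$, with $c_2>0$ independent of $\alpha$.

\paragraph{Conclusion.}
Every cell has $\Gamma$-measure at most $e^{-c_2\tau N}$. Fix $\alpha$ small enough for the steps above and so that the count \eqref{eq:count} is at most $e^{c_2\tau N/2}$. Then $\Gamma(\cT')\le e^{-c_2\tau N/2}$. Adding \eqref{eq:outside} and averaging over $\theta^\circ$ proves Theorem~\ref{thm:sm}. \qed

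\end{document}
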